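# An Unobserved Class Can Cost a Logarithm: Minimax Rates for Multi-Class Positive-Unlabeled Learning with Known Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multi-class positive-unlabeled (MPU) learning uses labeled examples of $K$ observed classes and an unlabeled pool that also contains an unobserved class. We study the best possible excess classification risk when priors are known and confusing two observed classes costs $\tau\in[0,1]$. Suppose the observed class-conditionals are known and the rejection regions of the hypothesis class shatter three points. Then the minimax excess risk from $n$ unlabeled examples is, up to universal constants,
$$\sup_{L\le K}\min\{1-\tau+\tau/L,\ \sqrt{d_L/n}\},$$
where $d_L$ is a shattering dimension defined with lists of $L$ labels. Under the 0–1 loss, this leaves three possible rates: $n^{-1/2}$, $\sqrt{\ln n/n}$ (only when $K=\infty$), and no convergence. The logarithm remains exact with finitely many labeled examples for classes of finite DS dimension, including one whose supervised rate is $O(n^{-1/2})$. Every $\tau<1$ makes these intermediate classes unlearnable. We also obtain matching finite-sample bounds for linear classifiers in dimension at least six, for $\tau\in\{0,1\}$.

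## I. Introduction

Positive-unlabeled (PU) learning replaces negative examples by an unlabeled sample. When the class prior is known, subtracting the positives from that sample gives an unbiased risk estimate [1]. In the binary agnostic problem, the resulting sample complexity is essentially the supervised one [2].

MPU learning applies the same subtraction to several observed classes [3], [4]. Zhang, Li, Hua and Yang [5] recently proposed a cost-sensitive version, CSMPU, whose cost scheme charges nothing for confusing two observed classes. Their Theorem 2 bounds the excess surrogate risk by Rademacher complexities of individual score functions. Its unlabeled term has no explicit dependence on the number of classes, and is of order $n^{-1/2}$ for standard score classes.

We ask how good a guarantee on the classification risk can be, for any learner. The answer depends on an effect absent from the binary case. Where $L$ observed classes are equally likely, an unobserved class with posterior about $1/L$ already changes the best decision. Labeled negatives would measure this small mass with small variance, whereas subtraction inherits the variance of the whole mixture.

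- **An exact formula.** With known priors and known observed class-conditionals, we determine the minimax excess risk up to universal constants for every class whose rejection regions shatter three points. The lower bound also holds for finite labeled samples.
- **A separation from supervised learning.** A class of DS dimension one has MPU rate $\sqrt{\ln N/N}$ from $N$ examples of each kind, but supervised rate $O(N^{-1/2})$. On this class, unbiased risk minimization has constant worst-case excess risk.
- **The price of the cost scheme.** Any discount on confusions makes that class unlearnable. For linear classifiers, the costs of [5] force a factor $\sqrt{\ln K}$ that the 0–1 loss avoids when $N$ is proportional to the number of parameters.

Section II reviews earlier work. Section III defines the problem, Section IV states the bounds, and Section V gives examples. Section VI concludes, and the appendices contain the longer proofs.

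## II. Preliminaries

The letter $C$ denotes a universal constant that may change between uses. The symbols $\asymp$ and $\gtrsim$ hide universal constants.

### A. Multi-class Supervised Learning

The *DS dimension* [6] of $\mathcal H$ is the largest number of points on which $\mathcal H$ contains a pseudo-cube. A pseudo-cube is a finite nonempty set of labelings in which each member has, for each coordinate, a neighbor differing exactly there. Finite DS dimension characterizes supervised learnability [7]. The agnostic bounds of [8]–[10] match up to logarithmic factors, which is the scale of the effect studied here.

**Fact 1** (Pabbaraju [9]). For DS dimension $d$ and any label set, $C(d+\ln(2/\delta))/\epsilon$ realizable examples suffice for error at most $\epsilon$ with probability $1-\delta$.

Our separating example is the Cantor class of Daniely *et al.* [11], who used it to compare empirical risk minimizers. Hopkins *et al.* [12] showed that losses other than 0–1 can destroy agnostic learnability when there are infinitely many labels. Our impossibility result for $\tau<1$ is related to theirs.

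**Fact 2** (Csikós, Mustafa and Kupavskii [13]). For $q\ge4$, unions of $L$ halfspaces in $\mathbb R^q$ have VC dimension $\gtrsim qL\ln(2L)$.

### B. Partial Concept Classes

A partial concept takes values in $\{-1,+1,*\}$. A partial class shatters a set if it realizes every sign pattern on it without using $*$.

**Fact 3** (one-inclusion prediction [14]). For a partial class of VC dimension $d$, some predictor has expected error at most $d/(\ell+1)$ from $\ell$ realizable i.i.d. examples.

Alon *et al.* [15] found the optimal size of approximate completions of such classes, and Zou [16] found their supervised agnostic sample complexity. In the supervised problem, a $*$ counts as an error on every example. Our estimates have signed weights, so we instead construct exact completions of small Rademacher complexity.

## III. The Proposed Approach

### A. Data Generation Process

The domain $\mathcal X$ is countable. The observed labels are $1,\dots,K$, with $K\le\infty$, and the unobserved label is $0$. Thus $K=k-1$ in the notation of [5]. Predicting $0$ is called *rejecting*. For a distribution $p(x,y)$, put
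$$\mu(x)=\sum_{y\ne0}p(x,y),\qquad \nu(x)=p(x,0),\qquad p_u=\mu+\nu .$$
The learner knows all priors $\pi_y$, and we write $\pi=1-\pi_0>0$. It receives $m$ i.i.d. labeled examples from $p(x,y\mid y\neq0)$ and, independently, $n$ unlabeled examples from $p_u$. An infinite sample size means that the corresponding law is known. Throughout, $N=\min\{m,n\}$ is finite.

### B. Cost-Sensitive Risk

Confusing two observed labels costs $\tau\in[0,1]$, and every other mistake costs $1$. The scheme of [5] is $\tau=0$, and the 0–1 loss is $\tau=1$. The risk is
$$\mathcal R_\tau(h)=\pi-G(h),\qquad G(h)=\sum_x\Gamma(x,h(x)),$$
where the *gain* is $\Gamma(x,0)=0$ and, for $j\ne0$,
$$\Gamma(x,j)=(1-\tau)\mu(x)+\tau p(x,j)-\nu(x)=(2-\tau)\mu(x)+\tau p(x,j)-p_u(x).\tag{1}$$
Substituting empirical frequencies into the last expression gives the unbiased risk estimator. We study
$$\mathfrak M_\tau(m,n)=\inf_{\hat h}\sup_p\Big[\mathbb E\,\mathcal R_\tau(\hat h)-\inf_{h\in\mathcal H}\mathcal R_\tau(h)\Big].$$
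The learner may randomize and may output classifiers outside $\mathcal H$.

### C. The List Rejection Dimension

**Definition 1.** A finite set $S$ is *$L$-shattered* if there are lists $\Lambda(x)$ of at most $L$ observed labels with the following property. For every $A\subseteq S$, some $h\in\mathcal H$ has $h(x)\in\Lambda(x)$ on $A$ and $h(x)=0$ on $S\setminus A$. Let $d_L$ be the supremum of the sizes of such sets.

Then $d_\infty=\sup_Ld_L$ is the VC dimension of the rejection regions $\{h=0\}$, and $d_1$ is at most the DS dimension. With $L$ ranging over integers, define
$$b_L=1-\tau+\frac\tau L,\qquad \Psi_\tau(n)=\sup_{1\le L\le K}\min\Big\{b_L,\sqrt{d_L/n}\Big\}.$$

Our learner chooses between rejecting and predicting the most likely observed label. When a competing hypothesis predicts an observed label outside the $L$ most likely, we regard that prediction as undefined. This costs at most $b_{L+1}$ and leaves a partial class of VC dimension at most $d_L$.

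## IV. Theoretic Analysis

### A. Minimax Estimation Error

Since the effect we seek is logarithmic, the upper bound cannot lose any logarithm. The following lemma makes this possible. Here $\sigma$ is a vector of independent uniform signs.

**Lemma 1.** Let $\mathcal C\subseteq\{-1,+1,*\}^n$ have VC dimension at most $d$, for an integer $d\ge1$. There are vectors $f_c\in[-1,1]^n$, with $f_c(t)=c(t)$ whenever $c(t)\neq*$, such that
$$\mathbb E\max_{c\in\mathcal C}\langle f_c,\sigma\rangle\le C\sqrt{dn}.$$

The proof is in Appendix I.

**Theorem 1.** Suppose $d_\infty\ge3$, and let $\tau\in[0,1]$.

(a) For all $m,n$, we have $\mathfrak M_\tau(m,n)\ge\Psi_\tau(N)/256$. This holds even when restricted to $\pi_0=1/2$.

(b) For $m=\infty$, we have $\mathfrak M_\tau(m,n)\le C\,\Psi_\tau(n)$. If $K$ and the DS dimension are finite, this also holds for all finite $m\ge m_0(\mathcal H,n)$.

The two parts are proved in Appendices II and III.

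*Discussion.* For $\tau=0$ the formula is $\min\{1,\sqrt{d_\infty/n}\}$. For $\tau=1$, reaching excess risk $\epsilon$ takes on the order of $d_L/\epsilon^2$ unlabeled examples, with $L$ of order $1/\epsilon$. The relevant dimension therefore grows with the accuracy required.

### B. Three Possible Rates

**Lemma 2.** Every class satisfies $d_L\ge\min\{d_\infty,1+\lfloor\log_2L\rfloor\}$. If $d_1<\infty$, then $d_L\le C'\ln(2L)$, where $C'$ depends only on $d_1$.

The proof is in Appendix IV.

**Theorem 2.** Fix $\tau$ and a class with $d_\infty\ge3$. As $n\to\infty$, both $\Psi_\tau(n)$ and $\mathfrak M_\tau(\infty,n)$ have the following order, with constants depending on $\mathcal H$ and $\tau$.

| Hypothesis class | $\tau=1$ | $\tau<1$ |
|---|---|---|
| $d_\infty<\infty$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $d_1<\infty$, $d_\infty=\infty$ | $\sqrt{\ln n/n}$ | $1$ |
| $d_1=\infty$ | $1$ | $1$ |

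*Proof.* By Theorem 1 it suffices to evaluate $\Psi_\tau$. The first row follows from $b_1=1$ and $1\le d_L\le d_\infty$. For the last row, take $L=1$.

In the middle row, Lemma 2 shows that $d_L$ has order $\ln(2L)$ and that $K=\infty$. If $\tau<1$, any $L$ with $d_L\ge n$ gives $\Psi_\tau\ge1-\tau$. If $\tau=1$, the choice $L=\lceil n^{1/4}\rceil$ gives the lower bound. For the upper bound, use Lemma 2 when $L\le n$, and $b_L<1/n$ otherwise. ∎

### C. Finitely Many Labeled Examples

**Theorem 3.** If $\mathcal H$ has DS dimension at most $d$, with $1\le d\le N$, then
$$\mathfrak M_1(m,n)\le C\sqrt{\frac{d\ln(2N/d)}N}.\tag{2}$$
If also $d_\infty=\infty$, then $\mathfrak M_1(m,n)$ has order $\sqrt{\ln N/N}$ as $N\to\infty$, with constants depending on $\mathcal H$.

Appendix V proves (2). The second statement then follows from Theorems 1(a) and 2.

## V. Examples

### A. Separation from Supervised Learning

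In the Cantor class, $\mathcal X=\mathbb N$ and the observed labels are the nonempty finite sets. For each finite $A$, the hypothesis $h_A$ predicts the label $A$ on $A$ and rejects elsewhere. A nonzero label identifies the hypothesis, so the DS dimension is one. Clearly $d_\infty=\infty$.

**Corollary 1.** For this class, $\mathfrak M_1(m,n)\asymp\sqrt{\ln(2N)/N}$ and $\mathfrak M_\tau(m,n)\ge(1-\tau)/256$. With known priors, $N$ fully labeled examples give expected excess 0–1 risk at most $C/\sqrt N$.

*Proof.* Only the last claim remains. Maximize the empirical gain over $h_\emptyset$ and the at most $\sqrt N$ hypotheses with $\pi_A\ge N^{-1/2}$. A discarded hypothesis has gain at most $N^{-1/2}$.

By Bernstein's inequality, a candidate with $\nu(A)>2\pi_A$ has nonnegative empirical gain with probability at most $e^{-\sqrt N/C}$. The empirical gain of every other candidate has variance at most $3\pi_A/N$, and these variances sum to at most $3/N$. The expected excess risk is thus at most $N^{-1/2}+\sqrt Ne^{-\sqrt N/C}+2\sqrt{3/N}$. ∎

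**Remark 1.** The class is represented by the scores $f_0=0$ and $f_A\in\{-1,\,2\mathbf 1_A-1\}$, with at most one $f_A$ differing from $-1$. Each coordinate class has at most two members. Restricting to $\{1,\dots,n\}$, with $n\ge3$, makes $K$ finite and preserves the lower bounds for $m=\infty$. Hence no learner satisfies a classification-risk bound of the form of [5, Theorem 2] with constants independent of $K$.

**Remark 2.** The product of $d$ copies on disjoint domains has DS dimension $d$ and $d_L\gtrsim d\ln(2L)$. Taking $L=\lceil(N/d)^{1/4}\rceil$ shows that (2) is sharp for all $d\le N$.

### B. The Unbiased and Corrected Estimators

**Proposition 1.** Take the Cantor class with $\tau=1$ and $m=\infty$. For every $n$, there is a distribution under which the minimizer of the unbiased risk estimate has excess risk at least $1/8$. Applying ReLU or the absolute value to the total estimate, as in [5], does not change this.

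*Proof.* Let $D=2n$ and $\mu(x)=\nu(x)=1/(2D)$ on $[D]$. Spread the observed label at $x$ uniformly over the subsets of $[D]$ containing $x$.

The estimated gain (1) is positive at points of $[D]$ missing from the unlabeled sample, and negative at sampled points. So the minimizer is $h_A$, where $A$ is the set of missing points and $D/2\le|A|<D$. Its true gain is $-|A|(1-2^{1-D})/(2D)\le-1/8$, whereas $G(h_\emptyset)=0$.

Its estimated risk is $\frac12-|A|(1+2^{1-D})/(2D)>0$. All estimates are therefore positive, and neither correction has any effect. ∎

### C. Linear Classifiers

**Corollary 2.** Let $\mathcal H$ be the argmax classifiers with $K+1$ affine scores on $\mathbb Q^q$, with ties going to the smaller label. If $q\ge6$ and $N\ge qK$, then
$$\mathfrak M_1(m,n)\asymp\sqrt{\frac{qK}N\ln\Big(2\min\Big\{K,\frac N{qK}\Big\}\Big)},\qquad
\mathfrak M_0(m,n)\asymp\min\Big\{1,\sqrt{\frac{qK\ln(2K)}N}\Big\}.$$

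The proof is in Appendix VI. A fixed small excess risk takes $\Theta(qK)$ examples under the 0–1 loss, but $\Theta(qK\ln(2K))$ under the costs of [5].

## VI. Conclusion

With known priors and known observed class-conditionals, the dimensions $d_L$ determine the unlabeled cost of MPU learning up to constants. A missing class can cost a logarithmic factor, and forgiving confusions among observed classes can prevent learning altogether. The bounds concern worst-case expected risk, and the learners need not be computationally efficient. The exact dependence on a finite $m$ for every individual class remains open.

## Appendix I: Proof of Lemma 1

**Step 1: Duality.** For a family $g=(g_c)$ of vectors in $\mathbb R^n$, define the norm $\|g\|=\mathbb E\max_c|\langle g_c,\sigma\rangle|$. We show that for every random pair $(c,T)$ with $c(T)\ne*$, some $g$ satisfies
$$\mathbb E[c(T)g_c(T)]\ge1,\qquad\|g\|\le C\sqrt{dn}.\tag{3}$$
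The minimax theorem then gives one $g$ in this norm ball with $c(t)g_c(t)\ge1$ at every defined entry. Clipping to $[-1,1]$ proves the lemma, by the contraction inequality.

**Step 2: A sparse predictor.** Given $c$, let $Z_i=(T_i,c(T_i))$, $i\ge0$, be independent copies of $(T,c(T))$. With entropy in nats, put
$$\lambda(r)=\ln(2en)-H(Z_0\mid Z_1,\dots,Z_r).$$
This function is nondecreasing and lies in $[1,\ln(2en)]$. Choose an integer $u\ge1$ maximizing $\lambda(du)/\sqrt u$, and set $r=du$ and $\lambda=\lambda(r)$. Maximality gives
$$u\le\lambda^2,\qquad \lambda(vr)\le\sqrt v\,\lambda\quad\text{for all integers }v\ge1.\tag{4}$$

Let $q$ be the conditional law of $Z_0$ given $Z_1,\dots,Z_r$, and let $V=\ln(2en\,q(Z_0))$. Then
$$\lambda=\mathbb EV\le\sum_{j\ge1}\Pr(V>j-1).$$
Terms with $j<\lambda/2$ contribute at most $\lambda/2$, and $\sum_j1/(4j^2)<1/2\le\lambda/2$. Hence some integer $j\ge\lambda/2$ has $\Pr(V>j-1)\ge4\rho$, where $\rho=1/(16j^2)$.

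Let $S$ consist of those $t$ with $q(t,y)>e^{j-2}/(2n)$ for some sign $y$. Then $|S|\le2ne^{2-j}$ and $\Pr(T_0\in S)\ge4\rho$.

Consider a block $B$ of $\ell=32j^2r$ examples. Compute $S$ from its first $r$ entries. Let $v_B$ equal the predictor of Fact 3, trained on $B$, on $S$, and zero elsewhere. That predictor errs with probability at most $d/\ell\le\rho/2$. Therefore
$$\mathbb E[c(T_0)v_B(T_0)]\ge3\rho,\qquad\|v_B\|_2^2\le2ne^{2-j}.\tag{5}$$

**Step 3: Removing information.** We use the conditioning idea of correlation rounding [17]. Take $w=(24j^2/\rho^2)^2$ consecutive blocks $B_1,\dots,B_w$ from $Z_1,Z_2,\dots$. By the chain rule, (4) and $\lambda\le2j$,
$$\sum_{i=1}^wI(Z_0;B_i\mid B_{<i})\le\lambda(w\ell)\le12j^2\sqrt w.$$
Some term $i$ is thus at most $\rho^2/2$. Draw $B'$ from the law of $B_i$ given $B_{<i}$, using fresh randomness. By Pinsker's inequality, the laws of $(B_i,Z_0)$ and $(B',Z_0)$ are within $\rho/2$ in total variation.

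For a fixed block $B$, write $\phi(c,B)=\mathbb E[c(T)v_B(T)\mid c]\in[-1,1]$. Since $T_0$ and $B'$ are independent given $c$, (5) yields $\mathbb E\phi(c,B')\ge2\rho$. Data processing and exchangeability give
$$I_0:=I(c;B')\le I(B_{<i};B_i)\le\ell\,\lambda(w\ell)\le Cdj^{12},$$
where we used $\ell\le128dj^4$.

**Step 4: A short list of predictors.** Let $P(c,B)$ be the probability that an independent block $B''$, with the marginal law of $B'$, satisfies $\phi(c,B'')\ge\phi(c,B)$. If $B$ has this law and is independent of $c$, then $\Pr(P(c,B)\le\alpha)\le\alpha$. Set $\ln(1/\alpha)=2(I_0+1)/\rho$. Data processing for this event gives
$$\Pr(P(c,B')\le\alpha)\le\frac{I_0+\ln2}{\ln(1/\alpha)}\le\frac\rho2.$$

Draw $M=\lceil\alpha^{-2}\rceil$ independent blocks from the marginal law. When $P(c,B')>\alpha$, one of them has value at least $\phi(c,B')$, except with probability $e^{-1/\alpha}\le\rho/2$. Let $g_c$ be the best of their $M$ predictors and the zero vector. For some fixed choice of the blocks,
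$$\mathbb E[c(T)g_c(T)]\ge2\rho-\rho=\rho.$$

Since $\ln(2M)\le Cdj^{14}$, Massart's finite-class inequality and (5) give
$$\|g/\rho\|\le C\sqrt{dn}\;j^9e^{-j/2}.$$
The last factor is bounded over $j\ge1$, so $g/\rho$ satisfies (3). ∎

## Appendix II: Proof of Theorem 1(a)

We use Assouad's method. Fix $L\le K$ and put $D=\max\{3,\min\{d_L,N\}\}$. Lemma 2 gives $d_4\ge3$, so some set of $D$ points is $4L$-shattered. From it, take a point $x_0$ and $r=\lfloor(D-1)/2\rfloor\ge D/4$ disjoint pairs $x_{i,+},x_{i,-}$.

Enlarge the union of the two lists of pair $i$ to a list $\Lambda_i$ of exactly $L'=\min\{8L,K\}$ labels. Set
$$b=b_{L'}\ge b_L/8,\qquad\beta=\tfrac14\min\{b,\sqrt{r/N}\}.$$
Let $\kappa=0$ if $n\le m$, and $\kappa=1$ otherwise. For $s\in\{\pm1\}^r$ and $e=\pm1$, define
$$\mu(x_{i,e})=\frac{1+\kappa\beta es_i}{4r},\qquad\nu(x_{i,e})=\frac{b-\beta es_i}{4r},\qquad\nu(x_0)=\frac{1-b}2,$$
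with no other mass. Observed labels on pair $i$ are uniform on $\Lambda_i$. The priors do not depend on $s$, and $\pi_0=1/2$.

If $\kappa=0$, the labeled law does not depend on $s$, and flipping one $s_i$ changes $p_u$ by $\chi^2$-divergence at most $2\beta^2/r$. If $\kappa=1$, then $p_u$ does not depend on $s$, and a flip changes the labeled law by at most $8\beta^2/r$. In both cases, the full data have relative entropy at most $8N\beta^2/r\le1/2$ under a flip. Their total variation distance is thus at most $1/2$.

By (1), a label in $\Lambda_i$ gains $\gamma es_i$ at $x_{i,e}$, where $\gamma=(1+\kappa b)\beta/(4r)$. Other observed labels gain no more, and no gain at $x_0$ is positive. By shattering, some $h\in\mathcal H$ has $G(h)=r\gamma$.

Let $A_{i,e}$ indicate that the learner predicts an observed label at $x_{i,e}$. Its gain is at most $\gamma\sum_is_i(A_{i,+}-A_{i,-})$. For uniform $s$, each summand has expectation at most $1/2$, by the total variation bound. The average excess risk is therefore at least
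$$\frac{r\gamma}2\ge\frac\beta8\ge\frac1{256}\min\{b_L,\sqrt{d_L/N}\}.\qquad∎$$

## Appendix III: Proof of Theorem 1(b)

Let $\eta^*(x)$ be the law of the label at $x$ given that it is observed, chosen arbitrarily if $\mu(x)=0$. Let $\eta(x)$ be an estimate of it, with $\eta=\eta^*$ when $m=\infty$.

Let $a(x)$ be the most likely label under $\eta(x)$. For $L<K$, let $\Lambda(x)$ contain the $L$ most likely labels. Define $c_h(x)$ to be $+1$ if $h(x)\in\Lambda(x)$, $-1$ if $h(x)=0$, and $*$ otherwise. This partial class has VC dimension at most $d_L$. Put
$$\theta(x)=\Gamma(x,a(x)),\qquad B(h)=\sum_{c_h(x)=1}\theta(x)+\sum_{c_h(x)=*}\min\{\theta(x),0\}.$$

**Step 1: Attaining $B(h)$.** Generate $n$ i.i.d. pairs $(X_t,W_t)$ by fair coin tosses. On heads, take an unlabeled example and set $W_t=-1/2$. On tails, take a labeled example $(X_t,Y)$ and set $W_t=\frac\pi2(2-\tau+\tau\mathbf 1[Y=a(X_t)])$. Then $|W_t|\le1$, and (1) gives
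$$\mathbb E[W_t\mathbf 1(X_t=x)]=\theta(x)/4.$$

Apply Lemma 1 to the restrictions of the $c_h$ to $X_1,\dots,X_n$, by a rule depending only on these features. Repeated points do not increase the VC dimension. Call the completions $f_h$.

We run the minimax forecaster of [18]. Let
$$\Phi_t(w_1,\dots,w_t)=\mathbb E_\sigma\max_h\langle f_h,(w_1,\dots,w_t,\sigma_{t+1},\dots,\sigma_n)\rangle,$$
$$u_t=\tfrac12\big[\Phi_t(W_{<t},1)-\Phi_t(W_{<t},-1)\big]\in[-1,1].$$
Convexity gives $\Phi_t(W_{\le t})\le\Phi_{t-1}(W_{<t})+W_tu_t$. Summing, for every $h$,
$$\sum_tW_tu_t\ge\sum_tW_tf_h(t)-C\sqrt{d_Ln}.\tag{6}$$

Let $u_t(x)$ be the value of $u_t$ recomputed with $X_t$ replaced by $x$. This function is independent of $(X_t,W_t)$, so $4\,\mathbb E[W_tu_t]=\mathbb E\sum_x\theta(x)u_t(x)$. Conditioning on the features also gives
$$4\,\mathbb E[W_tf_h(t)]\ge\sum_{c_h\ne*}c_h\theta-\sum_{c_h=*}|\theta|=2B(h)-\sum_x\theta(x).$$
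The learner predicts $a(x)$ with probability $\frac12(1+\frac1n\sum_tu_t(x))$, and rejects otherwise. By (6), its expected gain is at least $B(h)-C\sqrt{d_L/n}$.

**Step 2: Comparing $B(h)$ with $G(h)$.** Let $e_j$ be the $j$th unit vector. Define $z_h(x)$ to be $e_{h(x)}-e_{a(x)}$ if $c_h(x)=1$, $e_{h(x)}$ if $c_h(x)=*$, and zero otherwise.

Where $c_h=1$, we have $\langle z_h,\eta\rangle\le0$. Hence
$$\Gamma(x,h(x))-\theta(x)\le\tau\mu\langle z_h,\eta^*-\eta\rangle.$$
Where $c_h=*$, we have $\langle z_h,\eta\rangle\le1/(L+1)$ and $\min\{\theta,0\}\ge-\nu$. Hence
$$\Gamma(x,h(x))-\min\{\theta(x),0\}\le b_{L+1}\mu+\tau\mu\langle z_h,\eta^*-\eta\rangle.$$
Write $\Delta(h)=\mathbb E\langle z_h(X),e_Y-\eta(X)\rangle$ under the labeled law. The expected excess risk is then at most
$$C\sqrt{d_L/n}+b_{L+1}+\sup_h\max\{\Delta(h),0\}.\tag{7}$$
The last term vanishes when $m=\infty$. We may also put all observed labels in every list. Then no $*$ occurs, and (7) holds with $d_\infty$ in place of $d_L$ and without $b_{L+1}$.

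**Step 3: Choosing $L$.** If $b_L>\sqrt{d_L/n}$ for all $L\le K$, then $\Psi_\tau(n)=\sqrt{d_\infty/n}$ and we use full lists. Otherwise, let $L^*$ be the first index at which this inequality fails, so that $b_{L^*}\le\Psi_\tau(n)$. If $L^*=1$, the claim is trivial. If not, use $L=L^*-1$, for which $\sqrt{d_L/n}\le\Psi_\tau(n)$.

**Step 4: Finite $m$.** Suppose $K$ and the DS dimension are finite. Let $\xi=n^{-1/2}\le\Psi_\tau(n)$. We construct $\eta$ by the updating procedure of multicalibration [19], starting from the uniform law.

By Natarajan's lemma [20], $\mathcal H$ has polynomially many labelings on finite samples. For fixed $\eta$, a fresh labeled sample therefore estimates all $\Delta(h)$ within $\xi/4$, with any prescribed confidence and with size independent of $p$.

Stop if all estimates are at most $3\xi/4$. Otherwise, select an $h$ whose estimate is larger, so that $\Delta(h)\ge\xi/2$. Project $\eta+\xi z_h/4$ pointwise onto the simplex, and recompute $a$ and $\Lambda$.

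As $\|z_h\|_2^2\le2$, each update lowers $\mathbb E\|\eta(X)-e_Y\|_2^2\le2$ by at least $\xi^2/8$. There are at most $16/\xi^2$ updates. Choosing total failure probability at most $\xi$ adds at most $2\xi$ to the bound. ∎

## Appendix IV: Proof of Lemma 2

Shattering $D$ points by rejection regions takes $2^D$ hypotheses, of which $2^{D-1}$ predict an observed label at a given point. Lists of that size suffice, which proves the first claim.

For the second, put $s=d_1+1$. Let $S$ be $L$-shattered, with size $D>4s$ and witnesses $h_A$, $A\subseteq S$. A *clue* assigns list labels to at most $s$ points of $S$, so there are at most $(DL+1)^s$ clues. A clue *forbids* a set $U\subseteq S$, with $1\le|U|\le s$, if no hypothesis extends the clue and rejects all of $U$.

Let $t=\lfloor D/(4s^22^s)\rfloor$. We claim that if $|A|\ge D/2$, then $h_A$ extends a clue forbidding $t$ disjoint sets.

Suppose not. For each $T\subseteq A$ with $|T|<s$, let $W_T$ be the union of a maximal disjoint family of sets forbidden by $h_A|_T$. Then $|W_T|\le st$, and $W_T$ meets every set forbidden by that clue. Choose a uniform $s$-subset $S'$ of $A$. The probability that $S'\setminus T$ meets $W_T$ for some $T\subsetneq S'$ is at most
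$$s2^s\cdot\frac{st}{|A|-s}<1.$$
So for some $S'$, no $S'\setminus T$ is forbidden by $h_A|_T$. This $S'$ is 1-shattered with lists $\{h_A(x)\}$, contradicting $s>d_1$.

If $h_A$ extends a clue, then $A$ meets every set forbidden by it. A clue forbidding $t$ disjoint sets therefore serves at most a fraction $(1-2^{-s})^t$ of all $A$. At least half of all $A$ have $|A|\ge D/2$, so
$$\tfrac12\le(DL+1)^s\exp(-2^{-s}t).$$
This gives $D\le C'\ln(2L)$, with $C'$ depending only on $s$. ∎

## Appendix V: Proof of Theorem 3

As in [8], we build an improper cover by sample compression. We then optimize over the convex hull of its weak predictors, which saves a logarithm. Put $\lambda=\ln(2N/d)$ and $N'=\lfloor N/2\rfloor$. We may assume $N/d$ exceeds a large constant.

**First halves.** Generate a sample $S$ of size $N'$ from the law $Q$ that, with equal probabilities, takes a labeled example or gives an unlabeled example the label $0$. Note that $p\le2Q$ pointwise.

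By Fact 1, some learner has expected error at most $1/10$ from $s=\lceil Cd\rceil$ realizable examples. For a multiset $B$ of $s$ indices of $S$, let $g_B(x,y)$ be the probability that this learner predicts $y$ at $x$ when given $B$ in random order. On unrealizable input it may behave arbitrarily. There are at most $\binom{N'+s}s\le e^{Cd\lambda}$ such functions.

Fix $h\in\mathcal H$, and let $S_h$ consist of the examples of $S$ on which $h$ is correct. By the minimax theorem, some mixture of the $g_B$ is at least $9/10$ throughout $S_h$. By Hoeffding's inequality, some average $F$ of $t=\lceil C\lambda\rceil$ of them is below $3/4$ on at most $d$ examples of $S_h$. Define
$$E_F=\{(x,h(x)):F(x,h(x))<3/4\}.$$

There are $e^{Cd\lambda^2}$ index choices for $F$. Each uses at most $st\le N'/2$ examples and is independent of the rest. For $\epsilon\ge4d/N'$, Chernoff's inequality and a union bound give
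$$\Pr(Q(E_F)>\epsilon)\le\exp(Cd\lambda^2-N'\epsilon/16).$$
Thus $\mathbb E\,Q(E_F)\le Cd\lambda^2/N\le C\sqrt{d/N}$.

**Second halves.** Let $\psi(v)$ be $4v-2$ clipped to $[0,1]$. For $F'\in\operatorname{conv}\{g_B\}$, at most one label at each $x$ has $\psi(F'(x,y))>0$. Predict it with that probability, and predict arbitrarily otherwise. The accuracy is at least
$$J(F')=\sum_{x,y}p(x,y)\psi(F'(x,y))=\pi\,\mathbb E_{\rm lab}\big[\psi(F'(X,Y))-\psi(F'(X,0))\big]+\mathbb E_{p_u}\psi(F'(X,0)).$$
Maximize the empirical version of the last expression on the second halves. Symmetrization, contraction and Massart's inequality bound its expected uniform deviation over the convex hull by $C\sqrt{d\lambda/N}$. Since $J(F)\ge1-\mathcal R_1(h)-2Q(E_F)$, inequality (2) follows. ∎

## Appendix VI: Proof of Corollary 2

**Lower bounds.** Fix $L\le K$. By Fact 2 and a small perturbation, unions of $L$ halfspaces strictly shatter a set of $\gtrsim qL\ln(2L)$ points in $\mathbb Q^{q-2}$. Take $\lfloor K/L\rfloor$ copies, append the coordinates $(z_1,z_2)=(g,g^2)$ to copy $g$, and assign each copy its own $L$ labels.

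Subtract a large multiple of $z_2-2gz_1+g^2$ from the scores belonging to copy $g$. This leaves them unchanged on that copy and makes them negative on the others. Set $f_0=0$ and make unused scores negative. It follows that $d_L\gtrsim qK\ln(2L)$.

Apply Theorem 1(a), with $L=K$ for $\tau=0$ and $L=\min\{K,\lceil(N/qK)^{1/4}\rceil\}$ for $\tau=1$.

**Upper bounds.** There are $P=(q+1)(K+1)$ parameters. A labeling of $D$ points is determined by the signs of at most $D(K+1)^2$ linear forms in them. So the sets $\{h=0\}$ and $\{(x,y):h(x)=y\}$ form classes of VC dimension at most $CP\ln(2K)$. Minimizing the unbiased estimate therefore gives excess risk at most $C\sqrt{P\ln(2K)/N}$ for every $\tau$.

The remaining bound is trivial for $N<P$. For $N\ge P$, it follows from (2) once the DS dimension is at most $P$, which we verify by the support-vector argument of [6].

Each labeling in a pseudo-cube can be realized with margin one, by perturbing the biases and rescaling. Choose the labeling whose minimum-norm realization $w$ is longest. By the optimality conditions and Carathéodory's theorem, the constraints of at most $P$ points already make $w$ the unique minimizer. A neighbor differing at any other point would satisfy those constraints with a different, hence longer, minimum-norm vector. So the pseudo-cube has at most $P$ coordinates. ∎
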